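# Weighted Completion Time with Release Dates on Identical Machines: A $2^{\tilde O(1/\varepsilon)}$ Approximation Scheme and a Nearly Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much time is needed to come within a factor $1+\varepsilon$ of the minimum total weighted completion time of jobs with release dates, scheduled non-preemptively on identical machines. We give a deterministic approximation scheme whose running time is $2^{O(\varepsilon^{-1}\log^7\varepsilon^{-1})}$ times a polynomial in the input length, for any number of machines. Under the Exponential Time Hypothesis (ETH), this factor cannot be replaced by $2^{(1/\varepsilon)^{1-\delta}}$ for any $\delta>0$ when the number of machines is part of the input. For a single machine the same scheme applies, and we rule out $2^{(1/\varepsilon)^{1/2-\delta}}$ under ETH.

The scheme rests on a relaxation of the time-indexed formulation in which start and completion times need only agree up to small exchanges that preserve their low-order moments. Its solutions are converted into schedules by Gaussian shifts, whose distribution stays almost unchanged over time. As a result, rounding errors do not accumulate along a machine.

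**Keywords:** approximation scheme, scheduling, release dates, moment matching, Exponential Time Hypothesis

**AMS subject classification:** 90B35, 68W25, 68Q17, 90C27

## 1 Introduction

This paper concerns the following problem. There are $n$ jobs and $m$ identical machines. Job $j$ has an integral processing time $p_j>0$, an integral release date $r_j\ge0$ and a weight $w_j>0$. It must run without interruption on one machine, starting no earlier than $r_j$. The objective is to minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. The problem is written $P|r_j|\sum w_jC_j$. Already its single machine case, $1|r_j|\sum w_jC_j$, is strongly NP-hard. We write OPT for the optimal value and $L$ for the input length.

Fast algorithms with constant performance guarantees come from linear programming relaxations [10, 14]. For a single machine, Goemans, Queyranne, Schulz, Skutella and Wang [13] describe a job by its *mean busy time*, the first moment of the time during which it is processed. They solve the resulting relaxation greedily and round it at random, losing a factor of at most 1.6853. They also show that this relaxation cannot certify a factor below $e/(e-1)$.

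Better guarantees come from approximation schemes. Skutella and Woeginger [20] gave one for identical machines without release dates. Afrati et al. [1] handled release dates, with a factor $(m+1)^{\mathrm{poly}(1/\varepsilon)}$ in the running time. Epstein and Levin [12] obtained a running time $f(\varepsilon)L^{O(1)}$, even for uniformly related machines. To our knowledge, no bound of the form $f(\varepsilon)=2^{\mathrm{poly}(1/\varepsilon)}$ has been stated for $P|r_j|\sum w_jC_j$ with unbounded $m$.

The authors of [13] expected their algorithms to remain preferable to such schemes in practice. This raises the question of how much of the running time of a scheme is unavoidable. For identical machines we answer it up to a factor $(1/\varepsilon)^{o(1)}$ in the exponent, assuming ETH.

**Theorem 1.1.** *There is a deterministic algorithm that, given an instance of $P|r_j|\sum w_jC_j$ and $0<\varepsilon\le1/2$, finds a schedule of value at most $(1+\varepsilon)\mathrm{OPT}$ in time $2^{O(\varepsilon^{-1}\log^7\varepsilon^{-1})}L^{O(1)}$.*

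**Theorem 1.2.** *Assume ETH and let $\delta>0$.*

(i) *$P|r_j|\sum w_jC_j$ has no deterministic approximation scheme with running time $2^{O((1/\varepsilon)^{1-\delta})}L^{O(1)}$. This holds even if $w_j=p_j$ for all $j$ and there are only two distinct release dates.*

(ii) *$1|r_j|\sum w_jC_j$ has no deterministic approximation scheme with running time $2^{O((1/\varepsilon)^{1/2-\delta})}L^{O(1)}$.*

For a single machine the two bounds do not meet. Table 1 compares them with earlier results.

| Reference | One machine | Identical machines |
|---|---|---|
| Afrati et al. [1] | $2^{\mathrm{poly}(1/\varepsilon)}$ | $(m+1)^{\mathrm{poly}(1/\varepsilon)}$ |
| Epstein and Levin [12] | | a function of $\varepsilon$ alone |
| Theorem 1.1 | $2^{\tilde O(1/\varepsilon)}$ | $2^{\tilde O(1/\varepsilon)}$ |
| Theorem 1.2 (impossible under ETH) | $2^{(1/\varepsilon)^{1/2-\delta}}$ | $2^{(1/\varepsilon)^{1-\delta}}$ |

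*Table 1: Running times for weighted completion time with release dates, omitting factors polynomial in $L$.*

The difficulty is the following. In time $2^{\tilde O(1/\varepsilon)}$ we can cut each time range $[t,2t)$ into about $1/\varepsilon$ cells and record polylogarithmically many bits per cell. Delaying one job by a cell is harmless. But a machine may run on the order of $1/\varepsilon$ jobs in that range, each a few cells long, and their errors can add up to a constant fraction of $t$. A grid fine enough to prevent this has $1/\varepsilon^2$ points.

We use the fine grid but do not record it. In each cell we allow the times at which jobs end to differ from the times at which jobs start, provided that the two multisets are related by small exchanges preserving $O(\log\varepsilon^{-1})$ power sums. Since $\int_s^e t^{\ell-1}dt=(e^\ell-s^\ell)/\ell$, these power sums are local, higher-order counterparts of the mean busy times of [13]. After Gaussian noise is added and the labels are forgotten, the two multisets are almost indistinguishable. So if the jobs ending in a cell carry independent Gaussian shifts, their machines can be handed over to the jobs starting there in such a way that these carry almost independent Gaussian shifts *of the same variance*.

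Several ingredients have predecessors. The rounding of time and the insertion of gaps follow [1]. The pigeonhole argument for small supports is due to Eisenbrand and Shmonin [11]. Jansen, Klein and Verschae [17] used arguments of this kind in their $2^{\tilde O(1/\varepsilon)}$ scheme for makespan. Comparing Gaussian mixtures by their moments is standard in statistics; see [21], and [15] for mixtures over permutations. Preserving a Gaussian distribution in order to bound discrepancy is an idea of Liu, Sah and Sawhney [18]. Our rounding of linear programs is that of Beck and Fiala [3], applied to prefix loads in the spirit of [2].

The lower bound builds on Chen, Jansen and Zhang [7], who treat makespan and transfer information digit by digit to keep numbers small. It also builds on Chen, Tao and Verschae [8], who combine short PCPs with progression-free sets to obtain the exponent $1/2$ for $\ell_q$-norm load balancing. A load error has a quadratic cost in their setting. A release date makes this cost linear, which doubles the exponent.

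Section 2 introduces the relaxations and solves the moment relaxation by dynamic programming. Section 3 converts solutions into schedules and proves Theorem 1.1; the Gaussian argument is in Section 3.2. Section 4 constructs the hard instances, and Section 5 lists open questions.

## 2 Relaxations

In Sections 2 and 3, $q$ is an integer larger than a suitable absolute constant and $Q=2^q$. We aim at a relative error $O(q^2/Q)$ and choose $q$ at the end. All hidden constants are absolute. We may assume $m\le n$.

### 2.1 Time Windows

A schedule of value at most $4\,\mathrm{OPT}$ can be computed in polynomial time [14]. Fix one, call it the *reference schedule*, and let $\hat C_j$ be its completion times.

**Lemma 2.1.** *Some schedule of value at most $(1+O(1/Q))\mathrm{OPT}$ processes every job $j$ within $[\hat C_j/(2Q^4),\,16Q^2\hat C_j]$.*

*Proof.* Multiply the completion times of an optimal schedule by $1+1/Q$ and call the results $C_j$. This gives a feasible schedule in which job $j$ starts no earlier than $C_j/(2Q)$.

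For each machine and each integer $i$, take the first time at or after $2^i$ that is not interior to the execution of a job. This time is at most $2Q2^i$. Insert there an idle gap of length $2^{i+1}/Q$. All gaps together delay a time $t$ by at most $4t/Q$, so gap $i$ lies in $[2^i,4Q2^i]$. Now move two kinds of jobs.

- If $C_j<\hat C_j/Q^3$, move $j$ to the gap $i$ on its own machine with $\hat C_j/Q^2\le2^i<2\hat C_j/Q^2$. It then completes by $8\hat C_j/Q$.
- If $C_j>8Q^2\hat C_j$, move $j$ to the gap $i$ with $Q\hat C_j\le2^i<2Q\hat C_j$ on the machine that it uses in the reference schedule. It then completes by $8Q^2\hat C_j<C_j$.

The jobs of either kind sent to one gap were completed on a single machine by time $2^i/Q$. Hence they have been released and they fit. All jobs now lie in the stated ranges, and the value is at most $(1+4/Q)\sum_jw_jC_j+(8/Q)\sum_jw_j\hat C_j$. □

We call the slightly larger range $W_j:=[Q^{-5}\hat C_j,\,Q^3\hat C_j]$ the *window* of job $j$. The job is *tiny* if $p_j\le Q^{-7}\hat C_j$.

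### 2.2 Time-Indexed Plans

*Phase* $i$ is the range $[2^i,2^{i+1})$. We cut it into $Q$ half-open *cells* of length $2^i/Q$, and each cell into $Q$ equal *steps*. The left endpoints of the steps are the *grid points*. Let $g(t)$ be the length of the cell containing $t$, so that $t/(2Q)<g(t)\le t/Q$. Cell $v$ has left endpoint $t_v$ and length $g_v$.

We use the shortest sequence of consecutive phases that covers all windows. There are $O(q+L)$ of them, and their cells are called *inner*. The cell just before them is the *first* cell and the cell just after them is the *last* cell.

An interval $[s,e]$ between grid points $s\le e$ is a *container* if $s$ and $e$ lie in the same inner cell. It is a *bridge* if they lie in different cells. Its *capacity* is $e-s+2g(e)/Q$, that is, its length plus two steps. A *link* is a bridge that consists of the last step of a cell and carries no job.

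Job $j$ *may use* a bridge $[s,e]\subseteq W_j$ if $r_j\le s+g(s)$ and $p_j$ is at most its capacity. The cost is $w_je$. It *may use* a cell $v\subseteq W_j$ if $r_j\le t_v+g_v$ and $p_j\le g_v$. The cost is $w_jt_v$.

A *plan* gives each job either a bridge of its own, or fractions $x_{jv}\ge0$ of cells with $\sum_vx_{jv}=1$. Only bridges and cells that the job may use are allowed. The plan also contains a multiset of containers and links. We require that the *load* $\sum_jp_jx_{jv}$ of each cell be at most the total capacity of its containers. The cost of the plan is the sum of the costs of its jobs, weighted by the fractions.

A *chain* is a sequence of intervals, alternately bridges and containers, that leads from the first cell to the last, each interval beginning in the cell where its predecessor ends. An *$R$-realization* of a plan is a partition of its intervals $I=[s_I,e_I]$ into $m$ chains, together with delays $d_I$, such that

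$$0\le d_I\le R\,g(s_I),\qquad\text{and}\qquad e_I+d_I\le s_J+d_J\ \text{ whenever $J$ follows $I$ in a chain.}\tag{1}$$

A plan is *exact* if its intervals form $m$ chains in which each interval begins precisely where its predecessor ends. An exact plan has a 0-realization.

Any family of non-overlapping bridges within the inner cells can be *completed* to such a chain. Add a link at each cell border $t$ for which no bridge has $s<t\le e$. Then add a container, possibly of length zero, between each two consecutive bridges.

**Lemma 2.2.** *There is an exact plan of cost at most $(1+O(1/Q))\mathrm{OPT}$ in which only tiny jobs are split between cells, and in which every cell $v$ of positive load has unused capacity at least $g_v/Q$.*

*Proof.* Take the schedule of Lemma 2.1. If a job is not tiny and its start and completion times lie in different cells, round both down to grid points and give it the resulting bridge. For every other job, let $x_{jv}$ be the fraction processed in cell $v$. The jobs may use these bridges and cells, and the cost of job $j$ is at most $w_j$ times its completion time.

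The bridges of one machine do not overlap; complete them to a chain. If the machine works in cell $v$ on jobs without a bridge, then its chain has a container $[s,e]$ in $v$, and all this work is done within $[s,e+g_v/Q]$. One step of the capacity is therefore left over. □

### 2.3 Moment Relaxation

We now weaken exactness. In this subsection we assume $m\le Q^2$.

The *offset* of a grid point is its position $0,\dots,Q-1$ within its cell. Each inner cell has two *nodes*. At the first, the bridges that end in the cell *arrive* and the containers of the cell *depart*. At the second, these containers arrive and the bridges that begin in the cell depart. Each node has two multisets of offsets: $A$ for the right endpoints of the arriving intervals, and $B$ for the left endpoints of the departing ones. In an exact plan, $A=B$ at every node.

Put

$$k:=7q,\qquad H:=(k+1)^2q+1=O(q^3).$$

An *exchange* in a multiset of offsets replaces a submultiset $X$ with $|X|\le H$ by a multiset $Y$ of offsets such that

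$$\sum_{x\in X}x^\ell=\sum_{y\in Y}y^\ell\qquad\text{for }\ell=0,1,\dots,k.\tag{2}$$

The case $\ell=0$ says $|X|=|Y|$. Let $\operatorname{dist}(A,B)$ be the least number of exchanges that turn $A$ into $B$. This is a metric, possibly with infinite values. It does not increase when the same element is added to both multisets.

A plan is *balanced* if exactly $m$ bridges begin in the first cell and $\operatorname{dist}(A,B)\le4m^2$ at every node. In a balanced plan, equally many intervals arrive and depart at each node, so the intervals form a flow of value $m$ through the nodes.

A *sketch* is a multiset of at most $m$ offsets with fewer than $H$ distinct values. There are at most $(Q(m+1))^H=2^{O(q^4)}$ sketches.

**Lemma 2.3.** *Suppose at most $m$ offsets are presented one at a time. One can maintain a sketch, each update depending only on the current sketch and the new offset, whose distance from the multiset presented so far is at most $m^2$.*

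*Proof.* Add the new offset to the sketch, and suppose that there are now $H$ distinct values. For a subset of these values, the vector of power sums in (2) takes one of at most $Q^{(k+1)^2}<2^H$ values. So two different subsets satisfy (2). Deleting their common elements leaves disjoint nonempty sets $X$ and $Y$ that satisfy (2).

Replace $X$ by $Y$ as often as possible. After at most $m$ exchanges some value has disappeared, and no new value has appeared. Thus each update increases the distance by at most $m$. □

**Theorem 2.4.** *If $m\le Q^2$, a balanced plan of cost at most $(1+O(1/Q))\mathrm{OPT}$ can be computed in time $2^{O(Qq^5)}L^{O(1)}$.*

*Proof.* There are at most $(m+1)^Q=2^{O(Qq)}$ multisets of at most $m$ offsets. We tabulate all their distances by breadth-first search, and we tabulate the updates of Lemma 2.3. Loads in cell $v$ are measured in units of $u_v:=Q^{-11}g_v$. *Class* $b$ consists of the jobs with $2^b\le\hat C_j<2^{b+1}$.

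A plan is built by the following decisions, each of which has a *key*.

- For each job $j$ that is not tiny (key $\hat C_j$), choose a bridge or a cell that it may use. A chosen cell $v$ is charged $p_j$, rounded up to a multiple of $u_v$.
- For the tiny jobs of a class $b$ together (key $2^b$), choose an allowance for every cell $v$ that one of them may use. The allowance is a multiple of $u_v$, is at most $2mg_v$, and is charged to $v$. The cost of this choice is that of the cheapest fractional assignment of these jobs within the allowances, which is a linear program.
- For each cell $v$ other than the last (key $t_v$), decide $m$ times whether to add its link. If $v$ is inner, also decide $m$ times which container to add, if any.

A decision with key $\tau$ affects only cells in $[Q^{-6}\tau,Q^4\tau]$. There are $O(Qq)$ such cells, so every decision has $2^{O(Qq^2)}$ options.

We take the decisions in order of their keys, by dynamic programming. A cell is *live* from the first decision that can affect it to the last. Only $O(Qq)$ cells are live at any time. For each live inner cell, the state records its total charge, the total capacity of its containers, and the sketches of its four multisets. Options that would put more than $m$ elements into a sketch, or a total charge above $2mg_v$ on a cell, are refused.

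When an inner cell ceases to be live, we require that its charge be at most its capacity. We also require that the two sketches at each of its nodes have distance at most $2m^2$. For the first cell we count the links and require that there be $m$. There are $2^{O(Qq^5)}$ states, so a cheapest accepted sequence of decisions is found within the stated time. By Lemma 2.3 and the triangle inequality, it defines a balanced plan.

It remains to see that the plan of Lemma 2.2 is accepted. At each node its two sketches are within distance $m^2$ of the same multiset, so they pass the test. A cell $v$ may be used by at most $8q+1$ classes. The reference schedule shows that class $b$ has total processing time at most $m2^{b+1}$, so at most $2mQ^7$ of its jobs are not tiny. Hence at most $(8q+1)(2Q^9+1)\le Q^{10}$ quantities are rounded up in the charge of $v$. The rounding adds at most $g_v/Q$, and it adds nothing if the load is zero. The unused capacity covers this. □

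## 3 From Plans to Near-Optimal Schedules

We first show that a realization with small delays yields a good schedule. We then construct such a realization for every balanced plan. Finally we treat large $m$, where linear programming suffices.

### 3.1 Filling the containers

We need the following form of the Beck–Fiala argument [3].

**Lemma 3.1.** *Let $x$ assign each job fractionally to a finite set of options, with linear costs. Let $G$ be a matrix with one column for each pair of a job and an option, each column of $\ell_1$-norm at most $\lambda$. Suppose its rows are grouped into ordered lists of at most $Q^2$ rows. In polynomial time one can find an integral assignment $x'$ of no greater cost such that the sum of $G(x'-x)$ over any prefix of any list is $O(\lambda q^2)$ in absolute value.*

*Proof.* Replace the rows by their sums over the dyadic blocks of each list. The columns now have norm at most $\lambda':=(2q+1)\lambda$, and each prefix is a disjoint union of at most $2q+1$ blocks.

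Let $F\ne\emptyset$ be the set of variables that are currently fractional. Call a row *heavy* if its entries in $F$ have $\ell_1$-norm greater than $2\lambda'$. Fewer than $|F|/2$ rows are heavy, and at most $|F|/2$ jobs have variables in $F$. Fix the integral variables and minimize the cost, keeping the assignment equations and the values of the heavy rows. There are fewer than $|F|$ equations, so an optimal vertex has fewer fractional variables. Repeat until none is left.

A row keeps its original value while it is heavy, and changes by at most $2\lambda'$ afterwards. □

**Lemma 3.2.** *From a plan of cost $Z$ with an $R$-realization, one can compute in polynomial time a schedule of value at most $(1+O((R+q^2)/Q))Z$.*

*Proof.* Distribute each $x_{jv}$ over the containers of $v$ in proportion to their capacities. No container is then overfull. Apply Lemma 3.1 with one row per container, entries $p_j/g_v\le1$, and one list for the containers of each chain in each phase. Every job now belongs to one interval, and the cost is still at most $Z$. Any run of consecutive containers of a chain in phase $i$ holds at most its capacity plus $O(q^2)2^i/Q$.

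Give each chain a machine, and process its jobs in the order of their intervals, as early as possible. Let job $j$ belong to interval $I$. Then $C_j$ equals the release date of some job $j'$ plus the processing times of all jobs from $j'$ to $j$. Let $J$ be the interval of $j'$, so that $r_{j'}\le s_J+g(s_J)$.

By (1), the intervals from $J$ to $I$ have total length at most $e_I+d_I-s_J$. At most $2Q$ of them end in any phase $i$, and the capacities of these exceed their lengths by at most $4\cdot2^i/Q$ in total. Summing this excess and the overload of the containers over the phases up to that of $e_I$ gives a geometric series. We obtain

$$C_j\le e_I+O(R+q^2)\,g(e_I).$$

Finally, $g(e_I)\le e_I/Q$, and $e_I\le(1+1/Q)t_v$ if $I$ is a container of cell $v$. □

### 3.2 Gaussian shifts

Put $\sigma:=Q\sqrt H$. For a multiset $A=\{a_1,\dots,a_h\}$ of offsets, let $\mu_A$ be the distribution of

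$$(a_{\pi(1)}+Z_1,\ \dots,\ a_{\pi(h)}+Z_h),\tag{3}$$

where $\pi$ is a uniformly random permutation, the $Z_i$ have distribution $\mathcal N(0,\sigma^2)$, and all are independent. We write $\mathrm{TV}$ for total variation distance. It does not increase when the same random operation is applied to both distributions.

**Lemma 3.3.** *If $|A|=|B|$, then $\mathrm{TV}(\mu_A,\mu_B)\le2^{-k}\operatorname{dist}(A,B)$.*

*Proof.* By the triangle inequality it suffices to treat one exchange. We may discard the elements that it leaves alone, because appending noisy copies of them and shuffling is a common random operation. So assume that $h\le H$ and that $A$ and $B$ satisfy (2).

Let $\gamma=\mathcal N(0,\sigma^2I_h)$. The density of $\mathcal N(u,\sigma^2I_h)$ with respect to $\gamma$ is

$$\Lambda_u(y)=\exp\Big(\frac{\langle u,y\rangle}{\sigma^2}-\frac{|u|^2}{2\sigma^2}\Big),\qquad\text{and}\qquad\int\Lambda_u\Lambda_{u'}\,d\gamma=e^{\langle u,u'\rangle/\sigma^2}.$$

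Write $a_\pi$ and $b_\pi$ for the permuted vectors of offsets. Then $\mu_A$ and $\mu_B$ have densities $f_A=\mathrm E_\pi\Lambda_{a_\pi}$ and $f_B=\mathrm E_\pi\Lambda_{b_\pi}$. Expanding the exponential gives

$$\int(f_A-f_B)^2d\gamma=\sum_{\ell\ge0}\frac{\big\|\mathrm E_\pi\,a_\pi^{\otimes\ell}-\mathrm E_\pi\,b_\pi^{\otimes\ell}\big\|^2}{\ell!\,\sigma^{2\ell}}.$$

Each entry of $\mathrm E_\pi\,a_\pi^{\otimes\ell}$ is a symmetric polynomial of degree $\ell$ in $a_1,\dots,a_h$. It is therefore determined by the power sums of degree at most $\ell$, and the terms with $\ell\le k$ vanish. Since $|a_\pi|,|b_\pi|\le\sigma$, the remaining terms sum to at most $\sum_{\ell>k}4/\ell!\le8/(k+1)!$. By the Cauchy–Schwarz inequality,

$$\mathrm{TV}(\mu_A,\mu_B)\le\sqrt{2/(k+1)!}\le2^{-k},$$

where the last step uses $k\ge7$. □

The next theorem is the core of the scheme. A chain can pass through $2Q$ nodes in a phase, yet its delay stays within $O(q^2)$ cells.

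**Theorem 3.4.** *If $m\le Q^2$, every balanced plan has an $O(q^2)$-realization. One can be found deterministically in time $2^{O(mq)}L^{O(1)}$.*

*Proof.* Let $\rho:=\lceil3\sqrt{Hq}\,\rceil=O(q^2)$. Fix a phase and pass through its $2Q$ nodes in order. Before and after each node exactly $m$ intervals are *open*, meaning that they have begun but not yet arrived.

*Claim.* The intervals that are open at some point of this pass can be given integer shifts $z_I$ with $|z_I|\le\rho Q$ such that, at every node of the phase, the shifted offsets of the arriving intervals and those of the departing intervals form the same multiset.

We first construct real shifts at random. The intervals that are open initially receive independent $\mathcal N(0,\sigma^2)$ shifts. Now consider a node with multisets $A$ and $B=\{b_1,\dots,b_h\}$. List the shifted offsets of the arriving intervals in uniformly random order, as a vector $y$. Draw a permutation $\pi$ with probability proportional to

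$$\prod_{i=1}^h\exp\big(-(y_i-b_{\pi(i)})^2/2\sigma^2\big),$$

and give the departing interval with index $\pi(i)$ the shift $y_i-b_{\pi(i)}$. The two shifted multisets then always agree.

The permutation is drawn from its conditional distribution given $y$ in the experiment (3) that defines $\mu_B$. So if $y$ had distribution $\mu_B$, and were independent of the other open shifts, then the open shifts after the node would be independent $\mathcal N(0,\sigma^2)$ variables. On the other hand, if the open shifts before the node are independent $\mathcal N(0,\sigma^2)$ variables, then $y$ has distribution $\mu_A$ and is independent of the other open shifts. By Lemma 3.3,

$$\mathrm{TV}(\mu_A,\mu_B)\le4m^22^{-k}\le4Q^{-3}.$$

By induction, after $l$ nodes the distribution of the open shifts is within $4lQ^{-3}\le8Q^{-2}$ of $\mathcal N(0,\sigma^2I_m)$ in total variation.

An $\mathcal N(0,\sigma^2)$ variable exceeds $\rho Q\ge3\sigma\sqrt q$ in absolute value with probability at most $2e^{-9q/2}\le2Q^{-6}$. The probability that any shift does so is therefore at most

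$$(2Q+1)(8Q^{-2}+2mQ^{-6})<1.$$

Take an outcome in which none does, and round all shifts down to integers. Offsets are integers, so the multisets still agree. This proves the claim.

Shifts as in the claim can be found by dynamic programming over the nodes. A state lists the shifts of the open intervals, so there are $(2\rho Q+1)^m=2^{O(mq)}$ states.

Do this separately for every phase $i$, and call the shifts $z^i_I$. At each node, match arriving with departing intervals of equal shifted offset. This partitions the plan into $m$ chains. Put

$$D^i_I:=\Big(3\rho+\frac{z^i_I}{Q}\Big)\frac{2^i}{Q}\ \in\ \Big[2\rho\frac{2^i}Q,\ 4\rho\frac{2^i}Q\Big].$$

If $I$ begins in an inner cell of phase $i$, let $d_I:=D_I^i$. If it begins in the first cell, let $d_I:=0$.

Suppose that $J$ follows $I$ at a node of phase $i$. Then $e_I+D_I^i=s_J+d_J$. If $I$ also begins in phase $i$, we have $d_I=D_I^i$. Otherwise $d_I\le4\rho\,2^{i-1}/Q\le D_I^i$. So (1) holds with $R=4\rho$. □

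### 3.3 Many machines

The dynamic program of Theorem 3.4 is fast enough only if $m$ is not much larger than $Q$. Beyond that point we can afford to set machines aside to absorb rounding errors.

**Proposition 3.5.** *There is a number $\Delta=O(q^3)$ such that, if $m\ge Q\Delta$, a schedule of value at most $(1+O(q^2/Q))\mathrm{OPT}$ can be found in time $(QL)^{O(1)}$.*

*Proof.* Let $m':=\lfloor(1-4/Q)m\rfloor$. Take the $2(m-m')=O(m/Q)$ cheapest machines of an optimal schedule and pair them up. Merge each pair onto one machine in order of completion times. A job that completed at time $C$ now completes by $3C$: it and its predecessors are released by time $C$ and have total length at most $2C$. Thus the optimal value for $m'$ machines is at most $(1+O(1/Q))\mathrm{OPT}$.

Define windows and cells for the instance with $m'$ machines. Consider the linear program that assigns each job fractionally, at minimum cost, to bridges and cells that it may use. Let $c(t)$ be the fractional number of chosen bridges covering the step that contains $t$. The constraints are

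$$c(t)\le m'\ \text{ for every step},\qquad \text{load}(v)+\int_vc(t)\,dt\le(1+2/Q)\,m'g_v\ \text{ for every inner cell }v.$$

The plan of Lemma 2.2 gives a feasible solution.

Round an optimal solution by Lemma 3.1, using the following rows. Each phase has a list with one row per step. A bridge has entry $+1$ in the first step of the phase that it covers, and $-1$ in the first later step of the phase that it does not cover, if these exist. The prefix sums are then the values $c(t)$. Each cell has a further list, consisting of one row with entries $p_j/g_v$.

A window meets $O(q)$ phases, so $\lambda=O(q)$. All errors are therefore at most some $\Delta=O(q^3)$, which we take to be at least 1. Since $\Delta\le m/Q$, the integral solution satisfies $c(t)\le m$ and

$$\text{load}(v)+\int_vc(t)\,dt\le\big((1+2/Q)m'+2\Delta\big)g_v\le mg_v.$$

Split the bridges greedily into $m$ non-overlapping families and complete each to a chain. The part of a cell that a family leaves uncovered is at most the capacity of the chain's container in that cell. The containers of $v$ therefore have total capacity at least $\text{load}(v)$. We have obtained an exact plan for $m$ machines, and Lemma 3.2 applies. □

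*Proof of Theorem 1.1.* If $m\ge Q\Delta$, use Proposition 3.5. Otherwise $m=O(Qq^3)$, and so $m\le Q^2$. Theorem 2.4, Theorem 3.4 and Lemma 3.2 then give a schedule of value at most $(1+O(q^2/Q))\mathrm{OPT}$ in time $2^{O(Qq^5)}L^{O(1)}$. Choosing $Q=\Theta(\varepsilon^{-1}\log^2\varepsilon^{-1})$ with a large enough constant completes the proof. □

## 4 Hard Instances

The notation of this section is independent of Sections 2 and 3. By the sparsification lemma [16], ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We also use the PCP theorem of nearly linear size [6, 9], followed by the linear-size reduction of occurrences in [19].

**Theorem 4.1** ([6, 9, 19]). *There is a polynomial-time map from 3-CNF formulas with $N$ clauses to 3-CNF formulas with between $N$ and $N(\log N)^{O(1)}$ clauses, in which each variable occurs $O(1)$ times, with the following properties. Satisfiable formulas remain satisfiable. For the image of an unsatisfiable formula, every assignment violates at least a fixed positive fraction of the clauses.*

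### 4.1 Partition instances with a gap

Constructions of the following kind underlie [7, 8]. We give a complete proof of the form that we need.

**Lemma 4.2.** *From a 3-CNF formula with $N$ clauses, one can compute in polynomial time integers $m,T\le N^{1+o(1)}$, an integer $f=\Omega(N)$, and $O(m)$ items with sizes in $\{1,\dots,T\}$ and total size $mT$, such that the following holds.*

(i) *If the formula is satisfiable, the items can be partitioned into $m$ sets of total size $T$ each.*

(ii) *Otherwise, there are at most $m-f$ disjoint sets of total size $T$ each.*

*Proof.* **Orientations.** Apply Theorem 4.1. Replace each clause $a\vee b\vee c$ by the three constraints that exactly one literal be true in each of

$$(\bar a,y_1,y_2),\qquad(b,y_2,y_3),\qquad(\bar c,y_3,y_4),$$

with new variables $y_1,\dots,y_4$. These constraints can be met if and only if the clause is true.

We build a multigraph with edge weights and vertex demands. A variable with $o$ occurrences gives two literal vertices of demand $o$, joined by an edge of weight $o$. A constraint gives a vertex of demand 1, joined by unit edges to its three literals, and a vertex of demand 2, joined by unit edges to their negations. Each literal vertex then has $o$ unit edges to such vertices. The total demand equals the total weight.

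An orientation *satisfies* a vertex if the entering weight equals its demand. Given a satisfying assignment, direct each variable edge to the true literal. Direct the other edges away from true literals and towards false ones. This satisfies all vertices.

Conversely, an orientation defines an assignment through its variable edges. A constraint holds whenever its vertex of demand 1 and its three literal vertices are satisfied. Let $V$ be the number of vertices, and let $D\ge3$ be a constant that bounds all degrees, weights and demands. If the formula is unsatisfiable, every orientation leaves $\Omega(V)$ vertices unsatisfied.

**Routing.** Put $d:=\lceil\sqrt{\log_2V}\,\rceil$ and $\beta:=\lceil V^{1/d}\rceil$. Give the vertices distinct *addresses* in $\{0,\dots,\beta-1\}^d$.

Every permutation of this address space is a composition of $2d-1$ permutations, the $l$-th of which changes only digit $i(l)$, where $i(l)$ runs through $1,\dots,d,\dots,1$ (Beneš [5]). To see this, join the last $d-1$ digits of each address to the last $d-1$ digits of its image. The result is a $\beta$-regular bipartite multigraph; color its edges properly with $\beta$ colors. Change the first digit to the color, recurse within each color, and finally correct the first digit.

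Color the edges of our multigraph properly with $2D$ colors, and call one end of each edge its tail. For each color, extend the map from tails to opposite ends to a permutation of the addresses, and decompose it as above.

Replace each edge by a path of $2d$ *wires* of the same weight, numbered $0,\dots,2d-1$ from the tail. The new vertices have this weight as their demand. Wire $l$ of an edge of color $c$ has *type* $(c,l)$. Its address is the image of the tail's address under the first $l$ permutations. Three facts follow.

- A wire is determined by its type and its address.
- All wires at an original vertex have the address of that vertex.
- The addresses of wires $l-1$ and $l$ of a path differ at most in digit $i(l)$.

Let $m=O(Vd)$ be the new number of vertices. The total demand still equals the total weight.

**Vectors.** Each wire gives two items. The *label* of one is zero, and the label of the other is the weight of the wire. For a wire of type $(c,l)$ and address $x$, the vector of an item consists of:

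- the unit vector of the type;
- the address $x$ and its squared norm $|x|^2$;
- two coordinates indexed by 0 and 1, where coordinate $l\bmod2$ holds digit $i(l+1)$ of $x$ and the other is zero (both are zero if $l=2d-1$);
- the label.

The *target* of a vertex is the sum of the vectors of its wires, with its demand in the label coordinate.

We claim that a set of items whose vectors sum to the target of a vertex contains exactly one item from each wire at that vertex, and nothing else. The types are forced by the first group of coordinates. For the addresses we use strict convexity, as in Behrend's construction [4]. At an original vertex of degree $h$ and address $x$, the addresses $y$ of the items satisfy $\sum y=hx$ and $\sum|y|^2=h|x|^2$. Hence $\sum|y-x|^2=0$.

At a new vertex between wires $l-1$ and $l$, coordinate $(l-1)\bmod2$ determines digit $i(l)$ of the first item. The sum of the addresses then determines this digit for the second item. The convexity argument applies to the remaining digits. This proves the claim.

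**Numbers.** Read the vectors as integers in a mixed radix system, large enough to hold every target and every sum of $D$ item vectors without carries. The product of the radices is

$$E\le2^{O(d)}\beta^{d+4}=V\,2^{O(\sqrt{\log V})}.$$

Put $U:=(2D+4)E$ and $T:=(2D+3)U-E$. A wire item has size $U$ plus its integer. Each vertex, of degree $h$ say, gives a *header* item of size $T-hU$ minus the integer of its target. The sizes add up to $mT$.

Consider a set of total size $T$. At most $2D+2$ wire items sum to less than $T$, and any more sum to more than $T$. So the set contains a header. It contains only one, since headers are larger than $T/2$. If this header belongs to a vertex of degree $h$, the other items sum to a number in $[hU,hU+E)$. There are thus exactly $h$ of them, and their vectors sum to the target. By the claim, the sets of total size $T$ are precisely those consisting of a header and one item from each wire at its vertex, with labels summing to the demand.

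An orientation that satisfies all vertices extends along the paths. Giving each wire's positive label to the vertex it enters proves (i).

For (ii), take disjoint sets of total size $T$, and call a vertex *covered* if its header is used. If all vertices on the path of an original edge are covered, the positive labels orient its wires consistently. Orient the edge accordingly, and orient the remaining edges arbitrarily. An original vertex is satisfied if all vertices on its paths are covered. Each uncovered vertex spoils this for at most $D+1$ original vertices. So $\Omega(V)=\Omega(N)$ vertices are uncovered. □

### 4.2 Lower bounds for approximation schemes

We use the mean busy time identity of [13]. If machine $i$ is busy during the set $B_i$, then

$$\sum_jp_jC_j=\tfrac12\sum_jp_j^2+\sum_i\int_{B_i}t\,dt.$$

If the average load of a machine is $P$, then $\sum_i\int_{B_i}P\,dt=\sum_i\int_0^PP\,dt$. Subtracting this on both sides gives

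$$\sum_i\Big(\int_{B_i}t\,dt-\frac{P^2}2\Big)=\sum_i\int_{B_i\triangle[0,P]}|t-P|\,dt.\tag{4}$$

*Proof of Theorem 1.2.* Turn each item of Lemma 4.2 into a job with release date 0 whose processing time and weight both equal its size.

(i) Take $m$ machines, and add $m$ jobs with $p_j=w_j=r_j=T$. Then $P=2T$. If the formula is satisfiable, there is a schedule of value

$$Z_0:=2mT^2+\tfrac12\sum_jp_j^2\le3mT^2.$$

Suppose that it is unsatisfiable. In any schedule, let $\ell_i$ be the total size of the items on machine $i$. These integers sum to $mT$, and at least $f$ of them differ from $T$. Hence $\sum_i\max(T-\ell_i,0)\ge f/2$. Only items can run before time $T$, so the total idle time before $T$ is at least $f/2$. By (4), the value of the schedule is at least $Z_0+fT/2$.

Accuracy $\varepsilon=f/(7mT)\ge N^{-1-o(1)}$ therefore distinguishes the two cases. A scheme as in (i) would decide satisfiability in time $2^{o(N)}$.

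(ii) Take one machine, and add *separators* $i=1,\dots,m$ with processing time 1, weight $T+1$ and release date $i(T+1)-1$. Now $P=m(T+1)$. The objective is $\sum_jp_jC_j$ plus $T$ times the sum of the completion times of the separators.

Let $Z_0=O(m^2T^2)$ be the value that a schedule would have if it had no idle time before $P$ and started every separator at its release date. If the formula is satisfiable, this value is attained.

Suppose that it is unsatisfiable. Take an optimal schedule, with integral start times and with the separators in their natural order. Let $z_i\ge0$ be the waiting time of separator $i$, and put $z_0:=0$. Let $u$ be the idle time before $(m-1)(T+1)$. By (4), the value is at least $Z_0+T(u+\sum_iz_i)$.

If $z_{i-1}=z_i=0$ and there is no idle time in $[(i-1)(T+1),\,i(T+1)]$, then the items in this range have total size $T$. This must fail for at least $f-1$ indices $i<m$. Hence $u+2\sum_iz_i\ge f-1$, and the value is at least $Z_0+T(f-1)/2$.

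Some accuracy $\varepsilon\ge N^{-2-o(1)}$ distinguishes the two cases, and a scheme as in (ii) would again contradict ETH. □

## 5 Conclusion

Assuming ETH, the best possible dependence on $\varepsilon$ in a deterministic approximation scheme for $P|r_j|\sum w_jC_j$ is $2^{(1/\varepsilon)^{1\pm o(1)}}$, as it is for makespan [7, 17]. We have not tried to optimize the logarithmic factors, and we make no claim that the scheme is practical.

The main question left open is the exponent for a single machine. Under ETH it lies between $1/2$ and $1$. An exponent below 1 would show that one machine is strictly easier to approximate than many.

It is also open whether the bound of Theorem 1.1 extends to uniformly related machines. Theorem 3.4 relies on the fact that any arriving machine can take over any departing job without changing its length.
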